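\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{\Large\bf A Chi-Square Approximation for MATES\\ That Is Uniform in the Number of Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-view aggregated two-sample test (MATES) combines $S$ weighted similarity graphs on $N$ observations into one Mahalanobis statistic. Its $\chi^2_{2S}$ limit under the permutation null is known for fixed $S$, under sufficient conditions on the graphs. We prove a finite-sample bound for any number of views, assuming only that the statistic is well-defined and that both sample proportions are bounded away from zero. The Kolmogorov distance to $\chi^2_{2S}$ is at most $C\Delta^{1/4}$, where $\Delta$ is an explicit index of the graphs and $C$ depends on neither $S$ nor $N$. No larger exponent is valid uniformly in $S$. When $S=o(N)$, the approximation is asymptotically valid at all sample proportions if and only if $\Delta\to0$. For independent views whose single-view indices vanish on average, and asymptotically equal sample sizes, it is valid if and only if $S=o(N)$.
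\end{abstract}

\section{Introduction}\label{sec:intro}

Given $m$ observations from one distribution and $n$ from another, a two-sample test asks whether the two distributions agree. Graph-based tests answer this by connecting similar observations in the pooled sample of size $N=m+n$ and examining the edges within each sample \citep{fr79,cf17,zc23}. Different graphs respond to different departures from the null. \citet{mates} therefore proposed MATES, which builds $S$ weighted graphs, called views, and combines their $2S$ within-sample edge sums into a Mahalanobis statistic $T_S$. Their main result, Theorem 4, gives $T_S\to\chi^2_{2S}$ under the permutation null when $S$ is fixed, $m/N$ converges in $(0,1)$, and five conditions on the graphs hold.

Those conditions extend the single-graph conditions of \citet{zc23} and \citet{zhu24}. The strongest subsequent result that we know for $T_S$, and the work closest to ours, is that of \citet{wu26}. Within a change-point theory, they obtain the chi-square limit when no eigenvalue of the centered weight matrices and no centered degree dominates, in the spirit of \citet{dj87} and \citet{hajek}. They also give a spectral approximation when a few eigenvalues do dominate. Their limit theorems keep $S$ fixed and carry no error rate. For one unweighted graph with independent labels, \citet{athreya} characterize asymptotic normality of the within-sample edge count.

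The number of views need not be small. With high-dimensional data, one may wish to use a view for every block of features. Results in growing dimension are available for linear statistics. For the squared norm of a sum of independent vectors, see \citet{ps18}, \citet{fk24} and \citet{naumov}; the dimension can then be $o(N)$. For sampling without replacement, see \citet{wl22}. These results do not cover $T_S$, because half of its $2S$ components are quadratic in the labels. \citet{cb25} let the number of kernels in a related Mahalanobis test grow in order to study consistency.

We show that a single index $\Delta$, computed from the unlabeled graphs, controls the approximation for every $S$. Assuming that $T_S$ is well-defined and that the sample proportions stay away from zero, we prove the following.
\begin{itemize}
\item The Kolmogorov distance between $T_S$ and $\chi^2_{2S}$ is at most a constant multiple of $\Delta^{1/2}+\min(\Delta^{1/4},S^{-1/2})$, and hence of $\Delta^{1/4}$. Examples with $S\to\infty$ attain each of the two summands.
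\item If $S=o(N)$, then $\Delta\to0$ is necessary and sufficient for the approximation to hold at all sample proportions.
\item For independent views whose single-view indices vanish on average, $S=o(N)$ is sufficient. It is also necessary when $m/N\to1/2$.
\end{itemize}

The proof applies the exchangeable-pair method of \citet{stein} to the scalar statistic, using the chi-square Stein equation \citep{luk,gpr}. It does not pass through joint normality of the $2S$ components, which can fail when $\Delta\to0$. We borrow two further ideas. One is the comparison of low-degree polynomials under fixed-size and independent labeling \citep{fm19}. The other is to control the error in Stein's identity through operator norms of second derivatives \citep{chat09}.

Section~\ref{sec:method} defines the statistic and the index. Section~\ref{sec:theory} states the results for arbitrary graphs, Section~\ref{sec:indep} treats independent views, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows.

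\section{Method}\label{sec:method}

Let $m,n\ge2$, and let $W^{(1)},\dots,W^{(S)}$ be symmetric $N\times N$ weight matrices with zero diagonals. Under the permutation null, the graphs are fixed and the index set $\mathcal X$ of the first sample is a uniformly chosen $m$-subset of $\{1,\dots,N\}$. We write $\PP$ and $\EE$ for this law. The symbol $|\cdot|$ denotes the Euclidean (Frobenius) norm of a vector, matrix or array.

\textbf{Test Statistic.} Put
\[
U_x^{(s)}=\sum_{i,j\in\mathcal X}W^{(s)}_{ij},\qquad U_y^{(s)}=\sum_{i,j\notin\mathcal X}W^{(s)}_{ij}.
\]
Let $\mathbf v_S$ collect these $2S$ sums, centered at their means, and let $\Sigma_S$ be its covariance matrix. The statistic and its approximation error are
\[
T_S=\mathbf v_S^\top\Sigma_S^{-1}\mathbf v_S,\qquad
\rho=\sup_t\big|\PP(T_S\le t)-\PP(\chi^2_{2S}\le t)\big|.
\]
At every nominal level, the size of the chi-square test under the permutation null is within $\rho$ of that level.

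\textbf{Centered Views.} With $W^{(s)}_{i\cdot}=\sum_jW^{(s)}_{ij}$ and $W_1^{(s)}=\sum_iW^{(s)}_{i\cdot}$, define
\[
w_i^{(s)}=W_{i\cdot}^{(s)}-\frac{W_1^{(s)}}N,\qquad
\widehat W^{(s)}_{ij}=W^{(s)}_{ij}-\frac{W_1^{(s)}}{N(N-1)}-\frac{w^{(s)}_i+w^{(s)}_j}{N-2}\quad(i\ne j),
\]
and $\widehat W^{(s)}_{ii}=0$. The vector $w^{(s)}$ is orthogonal to $\one$. The matrix $\widehat W^{(s)}$ lies in the space $\cH$ of symmetric matrices with zero diagonal and zero row sums. By Theorem 3 of \citet{mates}, $T_S$ is well-defined exactly when the $\widehat W^{(s)}$ are linearly independent and so are the $w^{(s)}$. In particular, $S<N$.

\textbf{The Index.} Choose an orthonormal basis $A_1,\dots,A_S$ of the span of the $\widehat W^{(s)}$, and an orthonormal basis $u_1,\dots,u_S$ of the span of the $w^{(s)}$. Define
\begin{equation}\label{eq:index}
M=\sum_{s=1}^SA_s^2,\qquad P=\sum_{s=1}^Su_su_s^\top,\qquad
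\Delta=\frac1S\Big(|M|^2+\sum_{i=1}^NP_{ii}^2\Big).
\end{equation}
These quantities do not depend on the bases or on the labels. They are unchanged by invertible linear recombination of the views. The matrices $M$ and $P$ already appear in \citet{wu26}, who use $\|M\|_{\op}\to0$ and $\max_iP_{ii}\to0$. For fixed $S$, that pair of conditions is equivalent to $\Delta\to0$. For growing $S$, both the choice of norm and the factor $1/S$ matter.

Since $M$ and $P$ are positive semidefinite with trace $S$,
\begin{equation}\label{eq:range}
2S/N\le\Delta\le2S.
\end{equation}
We call $\ell_i=P_{ii}+2M_{ii}$ the leverage of observation $i$. The index of view $s$ on its own is
\[
\delta_s=\frac{\tr\{(\widehat W^{(s)})^4\}}{|\widehat W^{(s)}|^4}+\frac{\sum_i(w_i^{(s)})^4}{|w^{(s)}|^4}
\le\frac{\|\widehat W^{(s)}\|_{\op}^2}{|\widehat W^{(s)}|^2}+\frac{\max_i(w_i^{(s)})^2}{|w^{(s)}|^2}\le 2.
\]

\section{Theoretical Properties}\label{sec:theory}

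Throughout this section $T_S$ is assumed to be well-defined. We begin with the finite-sample bound.

\begin{theorem}\label{thm:main}
For every $p_0\in(0,1/2]$ there is a constant $C$, depending only on $p_0$, such that whenever $\min(m,n)\ge p_0N$,
\[
\rho\le C\big\{\Delta^{1/2}+\min(\Delta^{1/4},S^{-1/2})\big\}\qquad\text{and}\qquad \rho\le C\Delta^{1/4}.
\]
\end{theorem}

The proof is in Supplementary~\ref{s:main}. To compare with conditions stated view by view, let $\Gamma_w$ and $\Gamma_\diff$ be the Gram matrices of the normalized $\widehat W^{(s)}$ and of the normalized $w^{(s)}$. Let $\lambda$ be the smallest of all their eigenvalues.

\begin{corollary}\label{cor}
We have $\Delta\le\lambda^{-2}\sum_s\delta_s$. In particular, suppose that $S$ is fixed, the weights are nonnegative, and $\lambda$ and $\min(m,n)/N$ are bounded away from zero. Then $T_S\to\chi^2_{2S}$ in distribution provided that, for each $s$,
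\[
\sum_i|w_i^{(s)}|^3\big/|w^{(s)}|^3\to0\qquad\text{and}\qquad\max_iW^{(s)}_{i\cdot}\big/|W^{(s)}|\to0.
\]
\end{corollary}

The two displayed requirements are Conditions (2) and (3) of \citet[Theorem 4]{mates}. Their Conditions (1), (4) and (5) are thus unnecessary for nonnegative views that are not asymptotically collinear. Theorem~\ref{thm:main} itself places no lower bound on $\lambda$.

The next result shows that both summands in Theorem~\ref{thm:main} are needed. It also shows that the exponent $1/4$ cannot be raised in a bound that is uniform in $S$.

\begin{theorem}\label{thm:sharp}
There are a constant $c>0$ and two sequences of collections of nonnegatively weighted graphs, both with $m=n$, $S\to\infty$ and $\Delta\to0$, such that
\begin{enumerate}
\item[(a)] along the first, $S^2\Delta\to1$ and $\rho\ge c\Delta^{1/4}$;
\item[(b)] along the second, $S\Delta\to\infty$ and $\rho\ge c\Delta^{1/2}$.
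\end{enumerate}
\end{theorem}

We turn to necessity. For given graphs, write $\rho(\pi)$ for the value of $\rho$ when $m=\lfloor\pi N\rfloor$.

\begin{theorem}\label{thm:nec}
Consider any sequence of collections of graphs with $N\to\infty$, where $S$ may depend on $N$.
\begin{enumerate}
\item[(a)] The following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta\to0$;
\item[(ii)] $S=o(N)$ and $\rho(\pi)\to0$ for every $\pi\in(0,1)$;
\item[(iii)] $S=o(N)$ and $\rho(\pi)\to0$ for three distinct values $\pi\in(0,1/2]$.
\end{enumerate}
\item[(b)] Suppose that $\sum_i\ell_i^2=o(S)$, and fix one $\pi\in(0,1)$. Then $\rho(\pi)\to0$ if and only if $|M|^2=o(S)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:sharp} and~\ref{thm:nec} are proved in Supplementary~\ref{s:sharp} and~\ref{s:nec}. By Theorem~\ref{thm:nec}(a), when $S=o(N)$, any condition on the graphs that guarantees the approximation at all sample proportions must imply $\Delta\to0$. This includes the case of fixed $S$.

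\section{Analysis of Independent Views}\label{sec:indep}

Suppose that, under the null hypothesis, the features of an observation fall into $S$ independent blocks. Build one graph from each block, by any rule that treats the observations symmetrically. The graphs are then independent, and the law of each is invariant under relabeling of the vertices. We call any random graphs with these two properties \emph{independent views}. We write $\mathsf P$ and $\mathsf E$ for their law, under which $\rho$ is a random variable.

\begin{theorem}\label{thm:ind}
Consider independent views for which every $\widehat W^{(s)}$ and $w^{(s)}$ is almost surely nonzero. Let $\mathcal E$ be the event that $T_S$ is well-defined, and put $\bar\delta=S^{-1}\sum_s\mathsf E\delta_s$.
\begin{enumerate}
\item[(a)] If $\min(m,n)\ge p_0N$, then $\mathsf E(\rho1_{\mathcal E})\le C(\bar\delta+S/N)^{1/4}$, where $C$ depends only on $p_0$.
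\item[(b)] Suppose that $N\to\infty$, $m/N\to1/2$, $\mathsf P(\mathcal E)\to1$ and $\bar\delta\to0$. Then $\rho\to0$ in probability if and only if $S/N\to0$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary~\ref{s:ind}.

\begin{remark}
For identically distributed views, $\bar\delta\to0$ is a condition on one graph only. Part (a) then permits $o(N)$ views, however slowly $\bar\delta$ vanishes. In general $\bar\delta$ is an average of numbers in $[0,2]$. A vanishing fraction of the views may therefore have dominant hubs or eigenvalues without affecting the conclusion.
\end{remark}

\section{Discussion}\label{sec:disc}

The index $\Delta$ bounds the error of the chi-square calibration of MATES for any number of views, and it can be computed before the labels are used. Since $\Delta\ge2S/N$, the bound is informative only for $S=o(N)$. Theorem~\ref{thm:ind}(b) shows that this restriction cannot be removed in general.

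Some questions are left open. We have not evaluated the constant in Theorem~\ref{thm:main}, and we do not treat $m/N\to0$. The examples in Theorem~\ref{thm:sharp} have $S\to\infty$, so a better exponent may hold for fixed $S$. For arbitrary graphs, necessity of $\Delta\to0$ at a single sample proportion is proved only under the leverage condition of Theorem~\ref{thm:nec}(b).

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Material}

\section{Preliminaries}\label{s:pre}

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $p_0$ and on the fixed degrees and moment orders involved. Put $\Theta=S\Delta$. Then $S^2/N\le\Theta$ and $\sum_i\ell_i^2\le5\Theta$.

\subsection{Reduction to a polynomial}

Let $p=m/N$ and $q=n/N$. Set $\xi_i=\sqrt{q/p}$ for $i\in\mathcal X$ and $\xi_i=-\sqrt{p/q}$ otherwise. Then
\[
\xi_i^2=1+\gamma\xi_i,\qquad\gamma=(q-p)/\sqrt{pq},
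\]
and $\sum_i\xi_i=0$ under $\PP$. Define $L,Q\in\mathbb R^S$ and $T,R\in\mathbb R$ by
\[
L_s=u_s^\top\xi,\qquad Q_s=\xi^\top A_s\xi/\sqrt2,\qquad T=|L|^2+|Q|^2,\qquad R=|L|^2+\tfrac12|Q|^2 .
\]
Substituting the definition of $\widehat W^{(s)}$ shows that the centered versions of
\[
\frac{(n-1)U_x^{(s)}+(m-1)U_y^{(s)}}{N-2}\qquad\text{and}\qquad U_x^{(s)}-U_y^{(s)}
\]
are $pq\,\xi^\top\widehat W^{(s)}\xi$ and $2\sqrt{pq}\,\xi^\top w^{(s)}$. These two families are uncorrelated. Their covariance matrices are the Gram matrices of the $\widehat W^{(s)}$ and of the $w^{(s)}$, multiplied respectively by
\[
\frac{2m(m-1)n(n-1)}{N(N-1)(N-2)(N-3)}\qquad\text{and}\qquad\frac{4mn}{N(N-1)};
\]
see \citet[Theorem 2]{mates} and \citet[Sections 2.2 and 3.1]{wu26}. Hence
\[
T_S=\frac{N-1}N|L|^2+\frac{mn(N-1)(N-2)(N-3)}{N^3(m-1)(n-1)}|Q|^2,
\]
so $e^{-C/N}T\le T_S\le e^{C/N}T$. By Stirling's formula, the $\chi^2_b$ density $\varphi_b$ with $b\ge2$ satisfies
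\begin{equation}\label{eq:dens}
\sup_t\varphi_b(t)\lesssim b^{-1/2},\qquad \sup_tt\varphi_b(t)=b\varphi_b(b)\asymp b^{1/2}.
\end{equation}
The Kolmogorov distance $\rho_T$ between $T$ and $\chi^2_{2S}$ therefore satisfies
\begin{equation}\label{eq:red}
|\rho-\rho_T|\lesssim\sqrt S/N .
\end{equation}

\subsection{Polynomials in the labels}

Let $\EE_0$ denote expectation when the $\xi_i$ are independent with the same marginals, and put $\|f\|=(\EE_0|f|^2)^{1/2}$. Every function of $\xi$ with values in a Euclidean space has a unique expansion $f=\sum_I\hat f(I)\prod_{i\in I}\xi_i$. The monomials are orthonormal under $\EE_0$. In particular, $\EE_0LL^\top=\EE_0QQ^\top=I_S$.

Let $D_i$ differentiate this expansion in $\xi_i$, and define
\[
\nabla f=(D_if)_i,\qquad \partial=\sum_iD_i,\qquad\cN=\sum_i\xi_iD_i,\qquad\zeta_i=\gamma-2\xi_i .
\]
The operator $\cN$ multiplies the part of degree $j$ by $j$. The function $D_if$ does not depend on $\xi_i$, and
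\begin{equation}\label{eq:prod}
D_i(fg)=f\,D_ig+(D_if)g+\zeta_iD_if\,D_ig,\qquad \xi_i\zeta_i=-(2+\gamma\xi_i).
\end{equation}
Suppose that $f,g_1,\dots,g_N$ have degree at most $k$ and that $g_i$ does not depend on $\xi_i$. Comparing coefficients gives
\begin{gather}
\|f-\EE_0f\|^2\le\|\nabla f\|^2\le k\|f-\EE_0f\|^2,\qquad\|\partial f\|\le\sqrt{kN}\,\|f\|,\label{eq:poin}\\
\Big\|\sum_i\xi_ig_i\Big\|^2\le(k+1)\sum_i\|g_i\|^2.\label{eq:div}
\end{gather}
We also use hypercontractivity \citep[Theorem 10.21]{odonnell}: for $r\ge2$,
\begin{equation}\label{eq:hyp}
(\EE_0|f|^r)^{1/r}\le\{(r-1)/p_0\}^{k/2}\|f\|.
\end{equation}
The vector-valued form follows from the scalar form by Minkowski's inequality.

\begin{lemma}\label{lem:transfer}
A real function $F$ of bounded degree satisfies $|\EE F-\EE_0F|\lesssim N^{-1/2}\|\partial F\|$.
\end{lemma}

\begin{proof}
Let $\mathsf s_j$ be the $j$th elementary symmetric polynomial in $\xi$, where $1\le j\le\deg F$. Under $\PP$, the first power sum of the $\xi_i$ is zero and the others are $O(N)$. Newton's identities give $|\mathsf s_j|\lesssim N^{j/2}$. All monomials of degree $j$ thus have the same mean $\EE\mathsf s_j/\binom Nj=O(N^{-j/2})$. Moreover,
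\[
\Big|\sum_{|I|=j}\hat F(I)\Big|=\frac1j\big|\EE_0(\mathsf s_{j-1}\,\partial F)\big|\le N^{(j-1)/2}\|\partial F\|.
\]
Multiply these two bounds and sum over $j$.
\end{proof}

Write $X=O_*(a)$ if $\EE_0|X|^r+\EE|X|^r\le C_ra^r$ for every $r\ge1$, with $C_r$ depending only on $r$ and $p_0$. Apply Lemma~\ref{lem:transfer} to $F=|f|^r$ with $r$ even, and use \eqref{eq:poin} and \eqref{eq:hyp}. This gives
\begin{equation}\label{eq:star}
f=O_*(\|f\|)\qquad\text{for every $f$ of bounded degree.}
\end{equation}
By the inequalities of H\"older and Minkowski, $O_*$ bounds can be multiplied, raised to positive powers, and summed over any number of terms with common constants. We use these rules and \eqref{eq:star} without further comment.

\subsection{First estimates}

Let $J$ and $K$ be the $N\times S$ matrices with columns $u_s$ and $\sqrt2A_s\xi$. The $j$th row of $K$, viewed as a column vector, is $K_j=D_jQ$. Put
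\[
x=JL=P\xi,\qquad y=KQ,\qquad H=K^\top K-2I_S .
\]
Then $\one^\top x=\one^\top y=0$ and $K^\top\xi=2Q$. By \eqref{eq:prod},
\begin{equation}\label{eq:grad}
D_j|L|^2=2x_j+\zeta_jP_{jj},\qquad D_j|Q|^2=2y_j+\zeta_j|K_j|^2 .
\end{equation}

\begin{lemma}\label{lem:first}
The following bounds hold for every value of $\Theta$.
\begin{enumerate}
\item[(a)] $\sum_j|K_j|^4=O_*(\Theta)$, $H=O_*(\sqrt\Theta)$, $\|K\|_\op^2=O_*(1+\sqrt\Theta)$, and $J^\top K=O_*((S\Theta)^{1/4})$.
\item[(b)] $\cN R=2(T-2S)+O_*(\sqrt\Theta)$. Both $\partial T$ and $\partial R$ are $O_*(|\gamma|S+\sqrt\Theta)$.
\item[(c)] $|\EE_0Q^\top HQ|\lesssim\Theta$. Each of $y$, $\nabla T$, $\nabla R$, $T-2S$ and $R-\EE_0R$ is $O_*(\sqrt{S+\Theta})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound follows from $\|K_j\|^2=2M_{jj}$. For any fixed matrix $Z$, the $\EE_0$-variance of $\xi^\top Z\xi$ is at most $(2+\gamma^2)|Z|^2$. The entries $H_{st}=2\xi^\top A_sA_t\xi-2\tr(A_sA_t)$ are centered, so
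\[
\|H\|^2\lesssim\sum_{s,t}|A_sA_t|^2=|M|^2\le\Theta .
\]
The remaining bounds follow from $\|K\|_\op^2\le2+|H|$ and $\|J^\top K\|^2=2\tr(PM)\le2\sqrt{S\Theta}$.

(b) The product rule \eqref{eq:prod} gives
\begin{equation}\label{eq:number}
(2-\cN)(|L|^2-S)=\gamma\sum_j\xi_jP_{jj},\qquad
(4-\cN)(QQ^\top-I_S)=2H+\gamma\sum_j\xi_jK_jK_j^\top .
\end{equation}
We have $\tr H=2(\xi^\top M\xi-S)=O_*(\sqrt\Theta)$. By \eqref{eq:div}, the sums $\sum_j\xi_jP_{jj}$, $\sum_j\xi_j|K_j|^2$ and $\sum_j\xi_jK_jK_j^\top$ are also $O_*(\sqrt\Theta)$. Adding the first identity in \eqref{eq:number} to half the trace of the second proves the claim on $\cN R$. Summing \eqref{eq:grad} over $j$ gives
\[
\partial|L|^2=\gamma S+O_*(\sqrt\Theta),\qquad\partial|Q|^2=2\gamma S+O_*(\sqrt\Theta).
\]

(c) By \eqref{eq:number}, the part of $QQ^\top-I_S$ of degree at most two has norm $\lesssim\sqrt\Theta$. Since $H$ is centered and has degree at most two,
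\[
|\EE_0Q^\top HQ|=|\EE_0\tr\{H(QQ^\top-I_S)\}|\lesssim\Theta .
\]
Now $|y|^2=2|Q|^2+Q^\top HQ$ gives the bound on $y$. The other bounds follow from \eqref{eq:grad} and \eqref{eq:poin}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{s:main}

We may assume $\Theta\le S$, since otherwise $\Delta>1$ and both claims are trivial. Put
\[
\eps=\sqrt\Theta+\min\{1,(S\Theta)^{1/4}\}.
\]
Then $\eps/\sqrt S=\Delta^{1/2}+\min(S^{-1/2},\Delta^{1/4})\le2\Delta^{1/4}$. By \eqref{eq:range} and \eqref{eq:red}, it suffices to prove $\rho_T\lesssim\eps/\sqrt S$. We shall repeatedly use
\begin{equation}\label{eq:eps}
\max(\Theta^{1/4},\Theta^{1/2})\le\eps\le2\sqrt S .
\end{equation}
The next lemma is the step that keeps the final bound free of extra powers of $S$.

\begin{lemma}\label{lem:key}
Let $G=Q^\top HQ+3x^\top y$. Then
\[
G=O_*(\eps\sqrt S),\qquad\sum_j\big(\|D_jT\|^4+\|D_jR\|^4\big)\lesssim\eps^4 .
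\]
\end{lemma}

\begin{proof}
\emph{Step 1: the matrix $B=\sum_sQ_sA_s$.} Put $B_j=D_jB=\sum_sK_{js}A_s$. For a vector $z$, the vector $B_jz$ is the $j$th column of $(A_1z,\dots,A_Sz)K^\top$, and $\sum_s|A_sz|^2=z^\top Mz$. In the positive semidefinite order this gives
\[
\sum_jB_j^2\preceq\|K\|_\op^2M,\qquad B_j^2\preceq|K_j|^2M .
\]
Hence $\sum_j|B_jB|^2\le\|K\|_\op^2|M|\,|B^2|$ and $\sum_j|B_j^2|^2\le|M|^2\sum_j|K_j|^4$. We have $\EE_0B^2=M$ and $D_j(B^2)=BB_j+B_jB+\zeta_jB_j^2$. By \eqref{eq:poin} and Lemma~\ref{lem:first}(a),
\[
\|B^2\|^2\lesssim\Theta+(1+\sqrt\Theta)\sqrt\Theta\,\|B^2\|+\Theta^2 .
\]
Thus $\|B^2\|\lesssim\sqrt\Theta+\Theta\le2\eps^2$, and $\|B\|_\op\le|B^2|^{1/2}=O_*(\eps)$.

\emph{Step 2: the derivative of $y$.} Let $\Xi_{ij}=D_jy_i$, and put $a_{ij}=((A_s)_{ij})_{s\le S}\in\mathbb R^S$, so that $\sum_i|a_{ij}|^2=M_{jj}$. Since $y_i=K_i^\top Q$ and $D_jK_i=\sqrt2a_{ij}$,
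\[
\Xi=KK^\top+\sqrt2B+\Xi',\qquad\Xi'_{ij}=\sqrt2\,\zeta_ja_{ij}^\top K_j .
\]
Here $|\Xi'|^2\lesssim\sum_jM_{jj}|K_j|^2=O_*(\Theta)$. Consequently
\begin{equation}\label{eq:xi}
\|\Xi-KK^\top\|_\op=O_*(\eps).
\end{equation}
Let $e_j$ be the $j$th coordinate vector and $\nu_j=|\Xi e_j|^2+|\Xi^\top e_j|^2$. Then
\begin{equation}\label{eq:nu}
\sum_j\nu_j^2\lesssim\|K\|_\op^4\sum_j|K_j|^4+|B^2|^2+|\Xi'|^4=O_*(\eps^4).
\end{equation}
The vectors $K_j$ and $Q$ are homogeneous of degrees one and two, so $\EE_0y_j=0$. By \eqref{eq:poin}, $\|y_j\|^2\le\EE_0\nu_j$, and therefore $\sum_j\|y_j\|^4\lesssim\eps^4$. We also have $\sum_j\|x_j\|^4=\sum_jP_{jj}^2\le\Theta$ and $\sum_j\ell_j^4\lesssim\Theta^2$. Together with \eqref{eq:grad} and \eqref{eq:eps}, these bounds prove the second claim.

\emph{Step 3: the term $Q^\top HQ=|y|^2-2|Q|^2$.} Its $j$th derivative is
\[
2(\Xi^\top y-2y)_j+\zeta_j(|\Xi e_j|^2-2|K_j|^2).
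\]
The vector $y$ lies in the range of $K$. On that range, the eigenvalues of $KK^\top$ are eigenvalues of $K^\top K$. Hence $|KK^\top y-2y|\le\|H\|_\op|y|$. By Lemma~\ref{lem:first}, \eqref{eq:xi} and \eqref{eq:nu}, the gradient is $O_*(\eps\sqrt S+\eps^2)=O_*(\eps\sqrt S)$. The mean is $O(\Theta)$ by Lemma~\ref{lem:first}(c). So \eqref{eq:poin} gives $Q^\top HQ=O_*(\eps\sqrt S)$.

\emph{Step 4: the term $x^\top y=\sqrt2\sum_sQ_s\,\xi^\top PA_s\xi$.} Its mean under $\EE_0$ is $2\tr(PM)\in[0,2\sqrt{S\Theta}]$. Its $j$th derivative is
\[
(Py)_j+(\Xi^\top x)_j+\zeta_j(Pe_j)^\top\Xi e_j .
\]
We have
\[
|Py|+|KK^\top x|\le(1+\|K\|_\op)\|J^\top K\|_\op\sqrt T .
\]
The factor in front of $\sqrt T$ is $O_*(\eps)$. Indeed, if $S\Theta\le1$, then $\|K\|_\op=O_*(1)$ and $J^\top K=O_*((S\Theta)^{1/4})$. If $S\Theta>1$, then $\eps=1+\sqrt\Theta$ and we use $\|J^\top K\|_\op\le\|K\|_\op$. The rest of $\Xi^\top x$ is $O_*(\eps\sqrt S)$ by \eqref{eq:xi}. Finally,
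\[
\sum_j\{(Pe_j)^\top\Xi e_j\}^2\le\sum_jP_{jj}\nu_j=O_*(\sqrt\Theta\,\eps^2)=O_*(\eps^4).
\]
The gradient is therefore $O_*(\eps\sqrt S)$. Applying \eqref{eq:poin} completes the proof.
\end{proof}

We now pass to the permutation law. Let $\delta_{ij}f$ be the change in $f$ when $\xi_i$ and $\xi_j$ are interchanged. For an array $(b_{ij})$, write $\cA[b]=N^{-1}\sum_{i<j}b_{ij}$.

\begin{lemma}\label{lem:swap}
On the event $\sum_i\xi_i=0$,
\[
\tfrac12\cA[\delta R]=2S-T+r_1,\qquad\tfrac14\cA[\delta R\,\delta T]=2T+G+r_2,
\]
where $r_1=O_*(\sqrt\Theta)$ and $r_2=O_*(\sqrt{S\Theta}+\eps^2)$. With $V=(L,Q)$, we also have
\[
\cA[(\delta R)^2]=O_*(S),\qquad\cA[(\delta T)^4]=O_*(\eps^4),\qquad\cA[|\delta V|^4]=O_*(\Theta).
\]
\end{lemma}

\begin{proof}
Within this proof, write $f_i=D_if$ and $f_{ij}=D_iD_jf$. Expanding $f$ in $\xi_i$ and $\xi_j$ gives
\begin{equation}\label{eq:swap}
\delta_{ij}f=-(\xi_i-\xi_j)(f_i-f_j)-(\xi_i-\xi_j)^2f_{ij}.
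\end{equation}
Since $\|f_{ij}\|\le\|f_i\|$, we get $\cA[|\delta f|^r]=O_*(\sum_i\|f_i\|^r)$ for $r=2,4$. The last three claims follow from Lemmas~\ref{lem:first} and~\ref{lem:key} and from $\|V_i\|^2=\ell_i$.

Next, $(\xi_i-\xi_j)^2=2+\gamma\xi_i+\gamma\xi_j-2\xi_i\xi_j$. Summing \eqref{eq:swap} with $\sum_i\xi_i=0$ gives
\[
\cA[\delta R]=-\cN R-N^{-1}\{\partial^2R+\gamma\cN\partial R-\cN(\cN-1)R\}.
\]
By Lemma~\ref{lem:first} and \eqref{eq:poin}, $\|\partial R\|\lesssim S$ and $\|\partial^2R\|\lesssim S\sqrt N$. The second term is thus $O_*(S/\sqrt N)=O_*(\sqrt\Theta)$. Lemma~\ref{lem:first}(b) now gives the first identity.

For $f\in\{R,T\}$, the squares of the two terms in \eqref{eq:swap} contribute $O_*(S)$ and $O_*(S/N)$ to $\cA$, by \eqref{eq:poin}. By the Cauchy--Schwarz inequality, $\cA[\delta R\,\delta T]$ differs by $O_*(S/\sqrt N)$ from
\begin{multline*}
\frac1N\sum_{i,j}(\xi_i-\xi_j)^2(R_iT_i-R_iT_j)=\sum_i(2+\gamma\xi_i)R_iT_i\\
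-\frac1N\big\{2\,\partial R\,\partial T+\gamma\,\cN R\,\partial T+\gamma\,\partial R\,\cN T-2\,\cN R\,\cN T\big\}.
\end{multline*}
The second line is $O_*(S^2/N)=O_*(\Theta)$. By \eqref{eq:div} and Lemma~\ref{lem:key}, $\sum_i\xi_iR_iT_i=O_*(\eps^2)$. Finally, \eqref{eq:grad} and Lemma~\ref{lem:first} give
\[
\tfrac12\sum_iR_iT_i=(2x+y)^\top(x+y)+O_*(\sqrt{S\Theta})=2T+G+O_*(\sqrt{S\Theta}).\qedhere
\]
\end{proof}

The next lemma records bounds on the Stein equation. They are of a standard type \citep[compare][]{gpr}, and we include a proof in the form needed here.

\begin{lemma}\label{lem:stein}
Let $h:[0,\infty)\to[0,1]$ be continuous and piecewise linear with $|h'|\le1/\eps$. The equation
\[
2tg'(t)+(2S-t)g(t)=h(t)-\EE h(\chi^2_{2S})
\]
has a solution $g\in C^1[0,\infty)$ such that $|g|\lesssim S^{-1/2}$, $|tg'(t)|\le1$, $|g'|\lesssim(\eps\sqrt S)^{-1}$, and
\begin{equation}\label{eq:taylor}
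|g(t')-g(t)-g'(t)(t'-t)|\lesssim\frac{(t'-t)^2}{\eps(t+t')}\qquad(t,t'\ge0,\ t\ne t').
\end{equation}
\end{lemma}

\begin{proof}
Let $b\ge2$, and let $k$ be bounded with $\int k\varphi_b=0$. Since $(2t\varphi_b)'=(b-t)\varphi_b$, the function $\omega(t)=\{2t\varphi_b(t)\}^{-1}\int_0^tk\varphi_b$ solves $2t\omega'+(b-t)\omega=k$. The ratio
\[
\frac{\int_0^t\varphi_b}{2t\varphi_b(t)}=\frac12\int_0^1v^{b/2-1}e^{t(1-v)/2}\,dv
\]
increases in $t$. For $t\le b$ it is therefore $\lesssim b^{-1/2}$, by \eqref{eq:dens}. It is also at most $1/(b-t)$, because $(b-t)\int_0^t\varphi_b\le\int_0^t(b-v)\varphi_b(v)\,dv=2t\varphi_b(t)$. For $t\ge b$, argue in the same way with $\int_t^\infty$; the corresponding ratio decreases in $t$. Thus
\begin{equation}\label{eq:factors}
|\omega|\lesssim b^{-1/2}\sup|k|,\qquad|t\omega'(t)|\le\sup|k|\quad\text{a.e.}
\end{equation}

Take $b=2S$ and $k=h-\EE h(\chi^2_{2S})$ to obtain $g$ and its first two bounds. The function $g$ is smooth up to $0$ because $h$ is linear near $0$. Differentiating the equation gives
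\[
(2t\varphi_{2S+2}\,g')'=(h'+g)\varphi_{2S+2}\quad\text{a.e.}
\]
The function $t\varphi_{2S+2}g'$ vanishes at $0$ and at $\infty$. So \eqref{eq:factors} applies to $\omega=g'$, with $b=2S+2$ and $k=h'+g$. Here $|k|\lesssim1/\eps$ by \eqref{eq:eps}. This gives the third bound, as well as $|tg''(t)|\lesssim1/\eps$.

If $t'\le2t$, the left side of \eqref{eq:taylor} is
\[
\lesssim\eps^{-1}\{t'\log(t'/t)-(t'-t)\}\le\frac{(t'-t)^2}{\eps t},
\]
and $t\ge(t+t')/3$. If $t'>2t$, it is at most $2(t'-t)\sup|g'|$, and $t'-t\ge(t+t')/3$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Take $h$ and $g$ as in Lemma~\ref{lem:stein}. Each interchange preserves $\PP$, so
\[
\tfrac12\EE\{g(T)\cA[\delta R]\}+\tfrac14\EE\cA[\delta R\,\delta g(T)]=0 .
\]
Put $r_3=\frac14\cA[\delta R\{\delta g(T)-g'(T)\delta T\}]$. By Lemma~\ref{lem:swap} and the Stein equation,
\[
|\EE h(T)-\EE h(\chi^2_{2S})|\le\EE|r_1g(T)|+\EE\Upsilon,\qquad\Upsilon=|(G+r_2)g'(T)|+|r_3| .
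\]
The first term is $\lesssim\sqrt{\Theta/S}\le\eps/\sqrt S$.

On the event $T\ge S$, we have $|g'(T)|\le1/S$. By \eqref{eq:taylor},
\[
\Upsilon1_{T\ge S}\lesssim\frac{|G|+|r_2|}S+\frac{\cA[(\delta R)^2]^{1/2}\cA[(\delta T)^4]^{1/2}}{\eps S}=O_*(\eps/\sqrt S).
\]

For the event $T<S$ we use cruder bounds. Since $x^\top y=L^\top J^\top KQ$, we have $|G|\le T(|H|+3|J^\top K|)$. Writing $T'=T+\delta T$, we also have $(\delta T)^2\le2(T+T')|\delta V|^2$. Therefore
\[
\Upsilon\lesssim|H|+|J^\top K|+\frac{|r_2|}{\eps\sqrt S}+\frac{\cA[(\delta R)^2]^{1/2}\cA[|\delta V|^4]^{1/2}}\eps=O_*(\eps\sqrt S),
\]
where the last step uses \eqref{eq:eps}. Moreover, $\PP(T<S)\le S^{-4}\EE(T-2S)^4\lesssim S^{-2}$. The Cauchy--Schwarz inequality gives $\EE(\Upsilon1_{T<S})\lesssim\eps/\sqrt S$.

We have shown that $|\EE h(T)-\EE h(\chi^2_{2S})|\lesssim\eps/\sqrt S$. The indicator of $[0,t]$ lies between two such functions $h$ that agree with it outside $[t-\eps,t+\eps]$. By \eqref{eq:dens}, this interval has $\chi^2_{2S}$-probability $\lesssim\eps/\sqrt S$. Hence $\rho_T\lesssim\eps/\sqrt S$.
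\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{s:cor}

Put
\[
\tilde A_s=\frac{\widehat W^{(s)}}{|\widehat W^{(s)}|},\qquad \tilde u_s=\frac{w^{(s)}}{|w^{(s)}|},\qquad \tilde M=\sum_s\tilde A_s^2,\qquad \tilde P=\sum_s\tilde u_s\tilde u_s^\top .
\]
Let $\lambda_s$ and $\lambda_s'$ be the eigenvalues of $\Gamma_w$ and $\Gamma_\diff$. By the singular value decomposition, the bases in \eqref{eq:index} can be chosen so that
\begin{equation}\label{eq:svd}
\sum_s\tilde A_s\otimes\tilde A_s=\sum_s\lambda_sA_s\otimes A_s,\qquad\tilde M=\sum_s\lambda_sA_s^2,\qquad\tilde P=\sum_s\lambda_s'u_su_s^\top .
\end{equation}
Thus $\lambda M\preceq\tilde M$ and $\lambda P\preceq\tilde P$. By the Cauchy--Schwarz inequality,
\[
\lambda^2\Theta\le|\tilde M|^2+\sum_i\tilde P_{ii}^2\le S\sum_s\delta_s .
\]

For nonnegative weights, put $r=\max_iW^{(s)}_{i\cdot}$. Then $\|W^{(s)}\|_\op\le r$, and each entry of $W^{(s)}-\widehat W^{(s)}$ is $O(r/N)$. Hence $\|\widehat W^{(s)}\|_\op=O(r)$ and $|\widehat W^{(s)}|\ge|W^{(s)}|-O(r)$. The two displayed conditions of the corollary therefore give $\delta_s\to0$, and Theorem~\ref{thm:main} applies.\qed

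\section{Proof of Theorem~\ref{thm:sharp}}\label{s:sharp}

Any $A\in\cH$ and $u\perp\one$ arise from a nonnegative view. Indeed, take $W_{ij}=A_{ij}+u_i+u_j+c_0$ for $i\ne j$, with $c_0$ large. Then $\widehat W=A$ and $w=(N-2)u$.

Let $N$ be a power of two and $m=n$. Let $v_1,v_2,\dots$ be the nonconstant columns of the Sylvester--Hadamard matrix, divided by $\sqrt N$. Put
\[
\Omega=\frac{I_N-\one\one^\top/N}{N-1},\qquad E_j=v_jv_j^\top-\Omega\in\cH .
\]
Fix finitely supported orthonormal sequences $\beta_1,\dots,\beta_S$. Take views with $w^{(s)}\propto v_s$ and $\widehat W^{(s)}=\sum_j\beta_{sj}E_j$.

As $N\to\infty$, we have $|\Omega|\to0$ and $\xi^\top\Omega\xi\to1$. For unit vectors $u\perp\one$ with $\max_i|u_i|\to0$, the variable $u^\top\xi$ is asymptotically standard normal \citep{hajek}. So the $v_j^\top\xi$ converge jointly to independent standard normal variables $Z_j$. It follows that
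\[
T_S\xrightarrow{d}\sum_{s\le S}Z_s^2+\frac12\sum_{s\le S}\Big\{\sum_j\beta_{sj}(Z_j^2-1)\Big\}^2,\qquad
S\Delta\to\sum_j\Big(\sum_s\beta_{sj}^2\Big)^2 .
\]
Let $\kappa_1,\dots,\kappa_S$ have disjoint supports outside $\{1,\dots,S\}$, each with $r$ entries equal to $r^{-1/2}$. We let $N\to\infty$, then $r\to\infty$, and then $S\to\infty$. The required sequences are obtained by diagonal selection.

(a) Take $\beta_1=S^{-1/2}(e_1+\dots+e_S)$ and $\beta_s=\kappa_s$ for $s\ge2$. After the first two limits, $\Delta$ becomes $S^{-2}$ and $T_S$ becomes $X+Y^2$, where
\[
X=\sum_{s\le S}Z_s^2+X',\qquad Y=(2S)^{-1/2}\sum_{s\le S}(Z_s^2-1),
\]
and $X'\sim\chi^2_{S-1}$ is independent of the $Z_s$. With a further independent standard normal $Z$, we have $X+Z^2\sim\chi^2_{2S}$. Put $\bar X=(X-2S)/(2\sqrt S)$, and let $\Phi$ be the standard normal distribution function. Since $\EE Y^4$ is bounded, Taylor's formula gives
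\[
\EE\Phi\Big(\bar X+\frac{Y^2}{2\sqrt S}\Big)-\EE\Phi\Big(\bar X+\frac{Z^2}{2\sqrt S}\Big)=\frac{\EE\{\Phi'(\bar X)(Y^2-1)\}}{2\sqrt S}+O(S^{-1}).
\]
As $S\to\infty$, the pair $(\bar X,Y)$ converges to standard normal variables with correlation $2^{-1/2}$. The numerator therefore tends to $\frac12\EE\{\Phi'(Z)(Z^2-1)\}=-1/(8\sqrt\pi)$. For a monotone function with values in $[0,1]$, the difference of expectations is at most the Kolmogorov distance. Hence $\rho\ge cS^{-1/2}$ along a diagonal sequence.

(b) Take $\beta_s=\sqrt\theta\,e_s+\sqrt{1-\theta}\,\kappa_s$ with $0<\theta<1$. After the first two limits, $\Delta$ becomes $\theta^2$. The statistic becomes a sum of $S$ independent copies of
\[
Z^2+\big\{\sqrt{\theta/2}\,(Z^2-1)+\sqrt{1-\theta}\,Z'\big\}^2,
\]
where $Z$ and $Z'$ are independent standard normal variables. This variable has mean $2$ and variance $4+8\theta+12\theta^2$. By the central limit theorem, $\rho$ tends to the Kolmogorov distance between $N(0,1+2\theta+3\theta^2)$ and $N(0,1)$. That distance is at least a constant multiple of $\theta$. Finally, let $\theta\to0$ sufficiently slowly.\qed

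\section{Proof of Theorem~\ref{thm:nec}}\label{s:nec}

Let $\sigma^2=\|T-2S\|^2$ be the variance of $T$ under independent labels.

\begin{lemma}\label{lem:var}
Suppose that $N\to\infty$, $\min(m,n)\ge p_0N$, $(\gamma^2S+\Delta)/N\to0$ and $\rho\to0$. Then $\sigma^2/(4S)\to1$.
\end{lemma}

\begin{proof}
Put $f=T-2S$. By Lemma~\ref{lem:first}(b), $\|\partial f\|=o(\sqrt{NS})$. The function $\partial(f^2)=2f\partial f+\sum_i\zeta_i(D_if)^2$ has norm $\lesssim\sigma\|\partial f\|+\sigma^2$. Lemma~\ref{lem:transfer} and \eqref{eq:star} give
\[
\EE f^2=\{1+o(1)\}\sigma^2+o(\sigma\sqrt S),\qquad\EE f^4\lesssim\sigma^4 .
\]
By \eqref{eq:red}, $\rho_T\to0$, so $f/\sqrt S$ is tight. If $\sigma^2/S\to\infty$ along a subsequence, the Paley--Zygmund inequality bounds $\PP(|f|\ge\sigma/2)$ away from zero, which contradicts tightness. Hence $\sigma^2=O(S)$, and $f^2/S$ is uniformly integrable. So is $(\chi^2_{2S}-2S)^2/S$. Now $\rho_T\to0$ implies $\EE f^2/(4S)\to1$, and the claim follows.
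\end{proof}

We next compute $\sigma^2$. Recall that $a_{ij}=((A_s)_{ij})_{s\le S}$, and let
\[
\Psi_{ijkl}=\tfrac13\big(a_{ij}^\top a_{kl}+a_{ik}^\top a_{jl}+a_{il}^\top a_{jk}\big)
\]
be the symmetrization of $\sum_sA_s\otimes A_s$. Write $\sum^*$ for a sum over distinct indices. Expanding $T$ and using $\xi_i^2=1+\gamma\xi_i$ gives
\begin{multline*}
T-2S=\gamma\sum_i\ell_i\xi_i+{\sum_{i,j}}^*\big(P_{ij}+2M_{ij}+\gamma^2|a_{ij}|^2\big)\xi_i\xi_j\\
+2\gamma{\sum_{i,j,k}}^*a_{ij}^\top a_{ik}\,\xi_i\xi_j\xi_k+\frac12{\sum_{i,j,k,l}}^*\Psi_{ijkl}\,\xi_i\xi_j\xi_k\xi_l .
\end{multline*}
Put $\Lambda=\sum_i\ell_i^2$. By orthogonality,
\begin{equation}\label{eq:var}
\sigma^2=\gamma^2(\Lambda+c_3)+2{\sum_{i,j}}^*\big(P_{ij}+2M_{ij}+\gamma^2|a_{ij}|^2\big)^2+c_4 .
\end{equation}
Here $\gamma^2c_3$ is the variance of the cubic term, and $c_4=6\sum^*\Psi_{ijkl}^2$. Both $c_3$ and $c_4$ are nonnegative and do not depend on $\gamma$.

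We have $\sum_{i,j,k}(a_{ij}^\top a_{ik})^2\le\sum_iM_{ii}^2\le\Lambda$ and $\Psi_{iijk}=\frac23a_{ij}^\top a_{ik}$. Hence
\begin{equation}\label{eq:small}
c_3\lesssim\Lambda,\qquad\sum_{i,j}|a_{ij}|^4\le\Lambda,\qquad0\le6|\Psi|^2-c_4\lesssim\Lambda .
\end{equation}
Expanding the square and using $|\tr\{(A_sA_t)^2\}|\le|A_sA_t|^2$ gives
\begin{equation}\label{eq:psi}
6|\Psi|^2=2S+4\sum_{s,t}\tr\{(A_sA_t)^2\}\ge2S-4|M|^2 .
\end{equation}

\emph{Proof of (b).} If $|M|^2=o(S)$, then $\Delta\to0$ and Theorem~\ref{thm:main} applies. Conversely, suppose that $\rho(\pi)\to0$. Since $9S^2/N\le\Lambda=o(S)$, we have $S=o(N)$. By \eqref{eq:range}, Lemma~\ref{lem:var} applies.

Since $\tr(PM)\ge0$, we have $|P+2M|^2\ge S+4|M|^2$. By \eqref{eq:small}, the middle term of \eqref{eq:var} equals
\[
2\{|P+2M|+O(\sqrt\Lambda)\}^2=\{2+o(1)\}|P+2M|^2 .
\]
Together with \eqref{eq:small} and \eqref{eq:psi}, this yields $\sigma^2\ge\{4-o(1)\}(S+|M|^2)$. Lemma~\ref{lem:var} now forces $|M|^2=o(S)$.

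\emph{Proof of (a).} Theorem~\ref{thm:main} and \eqref{eq:range} show that (i) implies (ii), and (ii) contains (iii). Assume (iii). By \eqref{eq:var}, $\sigma^2=b_0+b_1\gamma^2+b_2\gamma^4$, with coefficients that depend on the graphs only. The Cauchy--Schwarz inequality gives
\[
b_1=\Lambda+c_3+4{\sum_{i,j}}^*(P_{ij}+2M_{ij})|a_{ij}|^2\ge\Lambda-2\sqrt{b_0b_2}.
\]
At the three proportions, $\gamma^2$ tends to three distinct limits $(1-2\pi)^2/\{\pi(1-\pi)\}$. At each of them, $\sigma^2/S\to4$ by Lemma~\ref{lem:var}. Inverting the Vandermonde system gives $b_0/S\to4$, $b_1=o(S)$ and $b_2=o(S)$. Thus $\Lambda=o(S)$. Part (b) then gives $|M|^2=o(S)$, and (i) follows.\qed

\section{Proof of Theorem~\ref{thm:ind}}\label{s:ind}

We use the notation of Supplementary~\ref{s:cor}--\ref{s:nec}, and we may assume $S<N$. The matrices $\mathsf E\tilde A_s^2$ and $\mathsf E\tilde u_s\tilde u_s^\top$ are invariant under relabeling, annihilate $\one$, and have trace one. Both therefore equal $\Omega$.

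The space $\cH$ is the irreducible representation of the symmetric group with shape $(N-2,2)$, and its dimension is $d_N=N(N-3)/2$ \citep{james}. By Schur's lemma, the symmetric operator $\mathsf E(\tilde A_s\otimes\tilde A_s)$ on $\cH$ is $d_N^{-1}$ times the identity. Independence now gives
\begin{equation}\label{eq:ind}
\begin{gathered}
\mathsf E|\tilde M-S\Omega|^2\le S\bar\delta,\qquad\mathsf E\sum_i\tilde P_{ii}^2\le S\bar\delta+S^2/N,\\
\mathsf E|\Gamma_w-I_S|^2\le S^2/d_N,\qquad\mathsf E|\Gamma_\diff-I_S|^2\le S^2/(N-1).
\end{gathered}
\end{equation}

(a) On $\mathcal E$, \eqref{eq:svd} gives
\[
|P-\tilde P|=|\Gamma_\diff-I_S|,\qquad|M-\tilde M|\le\sum_s|\lambda_s-1|\le\sqrt S\,|\Gamma_w-I_S| .
\]
Since $|\Omega|^2=1/(N-1)$, \eqref{eq:ind} yields $\mathsf E(\Delta1_{\mathcal E})\lesssim\bar\delta+S/N$. Apply Theorem~\ref{thm:main} and Jensen's inequality.

(b) Sufficiency follows from (a). For necessity, suppose that $S/N\to c>0$ along a subsequence, and work on $\mathcal E$. By the bounds above, $\Delta$ and $|\Gamma_w-I_S|$ are $O_{\mathsf P}(1)$.

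Split the sum $\tilde M-M=\sum_s(\lambda_s-1)A_s^2$ according to whether $|\lambda_s-1|\le\theta$. The first part lies between $-\theta M$ and $\theta M$ in the semidefinite order, so its norm is at most $\theta|M|$. The second part has norm at most $|\Gamma_w-I_S|^2/\theta$. Taking $\theta=S^{-1/4}$ gives $|M-\tilde M|=O_{\mathsf P}(S^{1/4})$. The off-diagonal part of $S\Omega$ has norm at most one. By \eqref{eq:ind}, it follows that $\sum^*_{i,j}M_{ij}^2=o_{\mathsf P}(S)$.

Let $\tilde\Psi$ be the symmetrization of $\sum_s\tilde A_s\otimes\tilde A_s$. Symmetrization is an orthogonal projection, so $|\Psi-\tilde\Psi|\le|\Gamma_w-I_S|$ by \eqref{eq:svd}. The array $\tilde\Psi$ is a sum of independent terms, and $|\mathsf E\tilde\Psi|^2\le S^2/d_N$. Applying the identity in \eqref{eq:psi} to each view separately gives
\[
6\,\mathsf E|\tilde\Psi|^2\le2S+4S\bar\delta+6S^2/d_N=\{2+o(1)\}S .
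\]

We also have $\gamma\to0$, $\Lambda=O_{\mathsf P}(S)$, and $\sum^*_{i,j}P_{ij}^2=S-\sum_iP_{ii}^2\le S-S^2/N$. Hence \eqref{eq:var} and \eqref{eq:small} give
\[
\sigma^2\le2(1-c)S+6|\tilde\Psi|^2+o_{\mathsf P}(S).
\]
By Markov's inequality, $6|\tilde\Psi|^2\le(2+c/2)S$ with probability bounded away from zero. So there is a constant $C_1$ such that the event $\{\sigma^2\le(4-c)S,\ \Delta\le C_1\}$ has probability bounded away from zero for large $N$. If $\rho\to0$ in probability, we could select realizations in these events along which $\rho\to0$. Along them $(\gamma^2S+\Delta)/N\to0$, which contradicts Lemma~\ref{lem:var}.\qed

\begin{thebibliography}{99}\small

\bibitem[Athreya et~al.(2026)]{athreya}
Athreya, S., Bhattacharya, B.~B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S., and Roy, E.~S. (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

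\bibitem[Cai et~al.(2024)]{mates}
Cai, Z., Fei, W., and Zhou, D. (2024). MATES: Multi-view aggregated two-sample test. arXiv:2412.16684.

\bibitem[Chatterjee and Bhattacharya(2025)]{cb25}
Chatterjee, A. and Bhattacharya, B.~B. (2025). Boosting the power of kernel two-sample tests. \emph{Biometrika}, 112. arXiv:2302.10687.

\bibitem[Chatterjee(2009)]{chat09}
Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143:1--40.

\bibitem[Chen and Friedman(2017)]{cf17}
Chen, H. and Friedman, J.~H. (2017). A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.}, 112:397--409.

\bibitem[de~Jong(1987)]{dj87}
de~Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields}, 75:261--277.

\bibitem[Fang and Koike(2024)]{fk24}
Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Ann. Appl. Probab.}, 34. arXiv:2009.00339.

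\bibitem[Filmus and Mossel(2019)]{fm19}
Filmus, Y. and Mossel, E. (2019). Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields}, 175. arXiv:1507.02713.

\bibitem[Friedman and Rafsky(1979)]{fr79}
Friedman, J.~H. and Rafsky, L.~C. (1979). Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.}, 7:697--717.

\bibitem[Gaunt et~al.(2017)]{gpr}
Gaunt, R.~E., Pickett, A.~M., and Reinert, G. (2017). Chi-square approximation by Stein's method with application to Pearson's statistic. \emph{Ann. Appl. Probab.}, 27:720--756.

\bibitem[H\'ajek(1960)]{hajek}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5:361--374.

\bibitem[James(1978)]{james}
James, G.~D. (1978). \emph{The Representation Theory of the Symmetric Groups}. Lecture Notes in Mathematics 682. Springer.

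\bibitem[Luk(1994)]{luk}
Luk, H.~M. (1994). \emph{Stein's Method for the Gamma Distribution and Related Statistical Applications}. PhD thesis, University of Southern California.

\bibitem[Naumov et~al.(2026)]{naumov}
Naumov, A., Samsonov, S., Spokoiny, V., and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Peng and Schick(2018)]{ps18}
Peng, H. and Schick, A. (2018). Asymptotic normality of quadratic forms with random vectors of increasing dimension. \emph{J. Multivariate Anal.}, 164:22--39.

\bibitem[Stein(1986)]{stein}
Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\bibitem[Wang and Li(2022)]{wl22}
Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.}, 50. arXiv:2109.02578.

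\bibitem[Wu et~al.(2026)]{wu26}
Wu, C., Cai, Z., Chen, H., and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.

\bibitem[Zhou and Chen(2023)]{zc23}
Zhou, D. and Chen, H. (2023). A new ranking scheme for modern data and its application to two-sample hypothesis testing. In \emph{Conference on Learning Theory}.

\bibitem[Zhu and Chen(2024)]{zhu24}
Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. \emph{Bernoulli}, 30. arXiv:2108.07446.

\end{thebibliography}

\end{document}
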